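# A Short Proof of the Duopoly Theorem for Constant Sum Queueing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singhal, Kavitha and Nair study providers that pool identical servers into Erlang-B systems and compete for a fixed market, which divides according to a Wardrop equilibrium. When deviating coalitions expect the worst from outsiders, they find that arrangements with three or more coalitions are unstable, that the grand coalition is stable only in special cases, and that certain duopolies are stable. We give a short, self-contained proof. Its main step is one comparison of per-server loads, which yields both the instability of three or more coalitions and the stability of the duopolies. Three boundary cases of the original statements are false as printed, and we prove their corrected forms.

## I. Introduction

A large pool of servers can carry more traffic per server than a small one at the same quality of service. For loss systems, this economy of scale is classical [3], [4]. When every provider has its own captive customers, it typically makes full cooperation sustainable; see [5] and the references there.

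Singhal, Kavitha and Nair [1] showed that the outcome changes when customers can move between providers. The game is then constant sum, and its predominant stable outcomes are duopolies. We refer to their classification (Theorems 2–5 of [1]) as the *duopoly theorem*. Their proof constructs the equilibrium by induction on the number of coalitions, and invokes the maximum theorem and two pooling inequalities for the Erlang formula. It treats the grand coalition through case distinctions and systems of inequalities.

The argument here follows the load on each individual server instead. Suppose that a group leaves its coalition, and everybody else unites into a pool larger than each pool they came from. Then the group's load per server must fall, for otherwise no server would lose traffic and some would gain. The contributions of this note are the following.

1. We prove this comparison directly from the Erlang formula (Theorem 1), and deduce each part of the duopoly theorem in a few lines (Theorems 2–5, numbered as in [1]). No result of [1], and no outside inequality, is used.

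2. The comparison shows that no part of the smaller duopolist can gain per server by leaving. The proof in [1] only bounds the combined traffic of the two fragments, which does not imply this.

3. We correct three boundary cases: a provider with exactly half the servers, a market with only two providers, and ties in per-server load. Outside these cases, the duopoly theorem is proved as stated in [1].

4. The same formulas identify the stable duopolies in heavy and light traffic.

Several ingredients are borrowed. The decrease of the Erlang formula in the number of servers at fixed load per server is known [4] (see also [6]), as is the expansion from which we derive it [3]. Parametrizing a Wardrop equilibrium by its common cost is standard. Our argument for Theorems 5(i) and 6 is the textbook proof that an essential constant sum game has an empty core [7].

The authors of [1] extended their work in [2], which we cite from memory and could not compare line by line. As we recall, it contains Theorem 6, the corrected threshold in Theorem 3, and the stable duopolies of Theorem 7. We claim no priority for those statements.

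## II. Model and Preliminaries

This section recalls the model of [1] and states the comparison on which the later results rest.

### A. System model

The providers form a set $\mathcal N=\{1,\dots,n\}$ with $n\ge2$. Provider $i$ owns $N_i$ identical servers, where $N_1\ge\dots\ge N_n\ge1$. A coalition is a nonempty set $C\subseteq\mathcal N$. We write $N_C=\sum_{i\in C}N_i$, $N=N_{\mathcal N}$ and $C^c=\mathcal N\setminus C$.

Jobs arrive at total rate $\Lambda>0$, and time is scaled so that the mean job size is one. A pool of $m$ servers with arrival rate $a$ has blocking probability

$$B(m,a)=\frac{a^m/m!}{\sum_{j=0}^m a^j/j!}.\tag{1}$$

### B. User behavior: Wardrop equilibrium

Given a partition $\mathcal P$ of $\mathcal N$, a Wardrop equilibrium is a family of rates $\lambda_C^{\mathcal P}\ge0$ such that, for some $b$,

$$B(N_C,\lambda_C^{\mathcal P})=b\quad\text{for all }C\in\mathcal P,\qquad \sum_{C\in\mathcal P}\lambda_C^{\mathcal P}=\Lambda.\tag{2}$$

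We call $\lambda_C^{\mathcal P}/N_C$ the *load* of each server in $C$. Under any partition, the loads of the $N$ servers add up to $\Lambda$.

For a coalition $Q\ne\mathcal N$, denote its traffic and its load in the duopoly $\{Q,Q^c\}$ by

$$v(Q)=\lambda_Q^{\{Q,Q^c\}},\qquad \psi(Q)=v(Q)/N_Q.$$

Since the market has a fixed size,

$$v(Q)+v(Q^c)=\Lambda.\tag{3}$$

**Theorem 1.** *Every partition has a unique Wardrop equilibrium, and all its rates are positive. Moreover, for every coalition $Q\neq\mathcal N$:*

*(i) $\psi(Q)-\Lambda/N$ has the same sign as $N_Q-N/2$.*

*(ii) If $Q\subseteq C\in\mathcal P$, and $Q^c$ has strictly more servers than each coalition of $\mathcal P$ that it intersects, then $\psi(Q)<\lambda_C^{\mathcal P}/N_C$.*

**Proof:** See Appendix A. ∎

### C. Coalition formation game: Preliminaries

A *configuration* $(\mathcal P,\Phi)$ consists of a partition and a payoff vector $\Phi=(\phi_1,\dots,\phi_n)\in\mathbb R_+^n$ that is consistent with it. This means that $\phi(C):=\sum_{i\in C}\phi_i$ equals $\lambda_C^{\mathcal P}$ for each $C\in\mathcal P$. The *proportional* vector $\Phi_p^{\mathcal P}$ pays $N_i\lambda_C^{\mathcal P}/N_C$ to each $i\in C\in\mathcal P$.

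A deviating coalition $Q$ counts only on its worst-case traffic,

$$\underline\lambda_Q=\min_{\mathcal P'\ni Q}\lambda_Q^{\mathcal P'}.$$

Theorem 1 will be used through part (i) and the following two consequences.

**Corollary 1.**

*(a) If $|\mathcal P|\ge3$ and $C\in\mathcal P$, then $\lambda_C^{\mathcal P}>v(C)$. Hence $\underline\lambda_Q=v(Q)$ for every coalition $Q\ne\mathcal N$.*

*(b) If $\emptyset\ne Q\subsetneq C\subsetneq\mathcal N$ and $N_Q\le N/2$, then $\psi(Q)<\psi(C)$.*

**Proof:** See Appendix A. ∎

In words, a coalition does worst when its rivals unite, and a group without a majority of the servers cannot raise its load by leaving a duopolist.

## III. Stable Configurations

We now recall the three notions of stability in [1] and treat them in turn.

### A. Defining stable configurations

A *merger* is a union of two or more coalitions of $\mathcal P$. A *split* of $C\in\mathcal P$ is a nonempty proper subset of $C$.

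**RB-PA rule** (restricted blocking, perfect anticipation): A merger or split $Q$ blocks $(\mathcal P,\Phi)$ if

$$\underline\lambda_Q>\phi(Q).\tag{4}$$

**RB-IA rule** (restricted blocking, imperfect anticipation): A merger blocks if (4) holds. A split $Q$ of $C$ blocks if

$$\underline\lambda_Q>\frac{N_Q}{N_C}\lambda_C^{\mathcal P}\qquad\text{and}\qquad\lambda_Q^{\hat{\mathcal P}}>\phi(Q),\tag{5}$$

where $\hat{\mathcal P}$ is obtained from $\mathcal P$ by replacing $C$ with $Q$ and $C\setminus Q$. (For mergers, [1] lists a second condition and notes that it follows from (4).)

**GB-PA rule** (general blocking, perfect anticipation): Any coalition $Q\notin\mathcal P$ that satisfies (4) blocks.

A configuration is *stable* if nothing blocks it. A partition is *stable* if it is stable with every consistent payoff vector.

### B. Stable configurations under RB-IA

The first result holds for all three rules.

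**Theorem 2.** *Under each of the three rules, a configuration with $|\mathcal P|\ge3$ is blocked by the complement of any one of its coalitions.*

**Proof:** See Appendix B. ∎

**Grand coalition:** Here the answer depends only on the size of the largest provider.

**Theorem 3.** *Under RB-IA, a stable configuration with $\mathcal P=\{\mathcal N\}$ exists if and only if $N_1\ge N/2$.*

**Proof:** See Appendix B. ∎

In [1], the case $N_1=N/2$ is placed on the unstable side. Our proof shows that $\Phi=(\Lambda,0,\dots,0)$ is stable in that case.

**Two-partitions:** Write a duopoly as $\mathcal P=\{C,C^c\}$ with $N_C\ge N/2$. Let $\mathbb C^*$ be the set of maximizers of $\psi$ among the coalitions, other than $\mathcal N$, that have at least $N/2$ servers.

**Theorem 4.** *Under RB-IA, the duopoly $\{C,C^c\}$ with $N_C\ge N/2$ is a stable partition if and only if*

$$\psi(Q)\le\psi(C)\quad\text{for all }Q\subsetneq C\text{ with }N_Q>N/2.\tag{6}$$

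*In particular, it is stable if $C\in\mathbb C^*$ or $N_C=N/2$.*

**Proof:** See Appendix B. ∎

Since $\mathbb C^*$ is nonempty, a stable duopoly always exists.

### C. Stable configurations under RB-PA

Partitions with three or more coalitions are excluded by Theorem 2. The remaining cases are as follows.

**Theorem 5.** *Under RB-PA:*

*(i) If $n\ge3$, no configuration with $\mathcal P=\{\mathcal N\}$ is stable.*

*(ii) For $\mathcal P=\{C,C^c\}$ with $N_C\ge N/2$, the configuration $(\mathcal P,\Phi_p^{\mathcal P})$ is stable if and only if (6) holds, that is, if and only if $\mathcal P$ is stable under RB-IA. This includes the cases $C\in\mathbb C^*$ and $N_C=N/2$.*

*(iii) For such a duopoly, all consistent payoff vectors in some neighbourhood of $\Phi_p^{\mathcal P}$ are stable if and only if every inequality in (6) holds strictly.*

**Proof:** See Appendix B. ∎

The conditions $n\ge3$ in (i) and strictness in (iii) do not appear in [1], but both are needed. For $n=2$, the grand coalition is stable with the payoffs $\phi_i=v(\{i\})$. Equality in (6) does occur, though only for finitely many $\Lambda$ (Corollary 2).

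### D. Stable configurations under GB-PA

The proof of Theorem 5(i) also answers the question, left open in [1], of whether anything is stable under general blocking.

**Theorem 6.** *If $n\ge3$, no configuration is stable under GB-PA.*

**Proof:** See Appendix B. ∎

## IV. Stable 2-partitions

This section is not needed for the proofs of Theorems 1–6. It evaluates condition (6) at the two extremes of traffic, with the server counts fixed. For $0<k<N$, let $\Psi(k;\Lambda)$ be the load of a pool of $k$ servers that competes with a pool of $N-k$ servers. Thus $\psi(Q)=\Psi(N_Q;\Lambda)$.

**Theorem 7.**

*(i) (Heavy traffic.) As $\Lambda\to\infty$,*

$$\Psi(k;\Lambda)=\frac{\Lambda+2}{N}-\frac1k+o(1).$$

*Hence, for large $\Lambda$, every duopoly satisfies (6), and $\mathbb C^*$ consists of the coalitions with $N-N_n$ servers.*

*(ii) (Light traffic.) For $k>N/2$, we have $\Psi(k;\Lambda)\sim\Lambda/k$ as $\Lambda\to0$. Hence, for small $\Lambda$, (6) holds if and only if no proper subset of $C$ has more than $N/2$ servers.*

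**Proof:** See Appendix C. ∎

Part (ii) admits more duopolies than Lemma 3 of [1], which allows at most the smallest achievable majority of servers. For example, with server counts $(3,3,2)$, the duopoly $\{\{1,2\},\{3\}\}$ satisfies (6) although a five-server majority exists.

**Corollary 2.** *For integers $N/2<j<k<N$, the set of $\Lambda>0$ with $\Psi(j;\Lambda)=\Psi(k;\Lambda)$ is finite and nonempty.*

**Proof:** See Appendix C. ∎

So, for all but finitely many $\Lambda$, every duopoly that is stable under RB-IA has the neighbourhood described in Theorem 5(iii). For an exception, take five single-server providers and a value of $\Lambda$ with $\Psi(3;\Lambda)=\Psi(4;\Lambda)$. Then $\{\{1,2,3,4\},\{5\}\}$ is stable under RB-IA but has no such neighbourhood.

## V. Conclusions

The duopoly theorem follows from two facts: at a given blocking probability a larger pool carries more load per server, and the total load is fixed. The Erlang formula enters Theorems 1–6 only through the first paragraph of Appendix A, so they hold for any congestion measure with the properties established there. We have not treated the dynamic variant of the game in [1].

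## Appendix A: Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1:** Reversing the order of summation in (1) gives

$$\frac1{B(m,m\rho)}=\sum_{j=0}^m\rho^{-j}\prod_{i=0}^{j-1}\Bigl(1-\frac im\Bigr).\tag{7}$$

As $\rho$ runs over $(0,\infty)$, the right side decreases continuously and strictly from $\infty$ to $1$. Increasing $m$ decreases no term and adds positive terms. Hence, for $b\in(0,1)$, the equation $B(m,m\rho)=b$ has a unique solution $\rho_m(b)$. The map $b\mapsto\rho_m(b)$ is continuous and onto $(0,\infty)$, and

$$\rho_m(b)\text{ is strictly increasing in both }m\text{ and }b.\tag{8}$$

Since $\Lambda>0$, any solution of (2) has $b\in(0,1)$. So (2) says precisely that each $C\in\mathcal P$ has load $\rho_{N_C}(b)$, where

$$\sum_{C\in\mathcal P}N_C\,\rho_{N_C}(b)=\Lambda.\tag{9}$$

The left side increases continuously and strictly from $0$ to $\infty$. This gives existence, uniqueness and positivity.

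(i) By (8), the loads $\psi(Q)$ and $\psi(Q^c)$ are ordered in the same way as $N_Q$ and $N_{Q^c}$. Their average, weighted by these server counts, is $\Lambda/N$.

(ii) Let $b$ and $b'$ be the blocking probabilities under $\mathcal P$ and $\{Q,Q^c\}$, respectively. Suppose the claim fails, so that $\rho_{N_Q}(b')\ge\rho_{N_C}(b)$. Since $N_Q\le N_C$, (8) forces $b'\ge b$. By (8) again,

$$\rho_{N_{Q^c}}(b')>\rho_{N_D}(b)\quad\text{for every }D\in\mathcal P\text{ that intersects }Q^c.$$

Thus, in passing from $\mathcal P$ to $\{Q,Q^c\}$, no server of $Q$ loses load and every server of $Q^c$ gains load. This is impossible, because the total is $\Lambda$ in both cases. ∎

**Proof of Corollary 1:** (a) The set $C^c$ is a union of at least two coalitions of $\mathcal P$, so it has more servers than each of them. Apply Theorem 1(ii) with $Q=C$. For the second claim, note that every partition containing $Q$, other than $\{Q,Q^c\}$, has at least three coalitions.

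(b) If $N_C>N/2$, then $\psi(Q)\le\Lambda/N<\psi(C)$ by Theorem 1(i). Otherwise $N_{Q^c}>N_{C^c}\ge N_C$, and Theorem 1(ii) applies with $\mathcal P=\{C,C^c\}$. ∎

*Remark.* Theorem 1 of [1] has two further assertions, which we do not need but which can be read off from (8) and (9). Raising $\Lambda$ raises $b$, and hence every rate. Merging two coalitions raises the left side of (9), and so lowers $b$. All other coalitions then lose traffic, and if there are any, the merged coalition gains.

## Appendix B: Proofs of Theorems 2–6

Throughout, we use $\underline\lambda_Q=v(Q)$ for $Q\ne\mathcal N$, from Corollary 1(a).

**Proof of Theorem 2:** For $C\in\mathcal P$, the set $C^c$ is a merger. By Corollary 1(a) and (3),

$$\phi(C^c)=\Lambda-\lambda_C^{\mathcal P}<\Lambda-v(C)=v(C^c).\qquad∎$$

**Proof of Theorem 3:** Only splits are possible, and $\hat{\mathcal P}=\{Q,Q^c\}$. By (5) and Theorem 1(i), a split $Q$ blocks if and only if $N_Q>N/2$ and $v(Q)>\phi(Q)$.

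Suppose $N_1<N/2$. The payoffs sum to $\Lambda$, so some $i$ has $\phi_i\ge\Lambda N_i/N$. Then $Q=\{i\}^c$ has $N_Q>N/2$, and Theorem 1(i) gives $\phi(Q)\le\Lambda N_Q/N<v(Q)$. So $Q$ blocks.

Suppose $N_1\ge N/2$, and take $\Phi=(\Lambda,0,\dots,0)$. Every split with $N_Q>N/2$ contains provider 1, so $\phi(Q)=\Lambda>v(Q)$. Nothing blocks. ∎

**Proof of Theorem 4:** The only merger is $\mathcal N$, which never blocks because $\phi(\mathcal N)=\Lambda$. For a split $Q$ of $D\in\mathcal P$, the first inequality in (5) reads $\psi(Q)>\psi(D)$. By Corollary 1(b), this requires $N_Q>N/2$, and hence $D=C$. So if (6) holds, no split blocks, whatever the payoffs.

Conversely, suppose $Q$ violates (6). Under the proportional payoffs,

$$\lambda_Q^{\hat{\mathcal P}}\ge v(Q)>N_Q\,\psi(C)=\phi(Q),$$

so both inequalities in (5) hold and $Q$ blocks.

Finally, (6) holds by definition if $C\in\mathbb C^*$, and vacuously if $N_C=N/2$. ∎

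**Proof of Theorems 5(i) and 6:** Let $n\ge3$, and let $(\mathcal P,\Phi)$ be any configuration. Corollary 1(a), applied to the partition into singletons, gives

$$\sum_i v(\{i\})<\Lambda=\sum_i\phi_i.$$

Choose $i$ with $\phi_i>v(\{i\})$. By (3), the coalition $Q=\{i\}^c$ satisfies (4). Also $Q\notin\mathcal P$, since otherwise $\mathcal P=\{\{i\},Q\}$ and $\phi_i=v(\{i\})$. So $Q$ blocks under GB-PA. If $\mathcal P=\{\mathcal N\}$, then $Q$ is a split, and it blocks under RB-PA as well. ∎

**Proof of Theorem 5(ii), (iii):** The merger $\mathcal N$ never blocks. So a consistent payoff vector is stable exactly when the finitely many differences $\phi(Q)-v(Q)$, one for each split, are nonnegative. At $\Phi_p^{\mathcal P}$, a split $Q$ of $D\in\mathcal P$ has

$$\phi(Q)-v(Q)=N_Q\bigl(\psi(D)-\psi(Q)\bigr).$$

This is positive when $N_Q\le N/2$, by Corollary 1(b). The remaining splits are those in (6), which proves (ii).

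If all the differences are positive, they stay positive near $\Phi_p^{\mathcal P}$. If the difference for some $Q\subsetneq C$ is not positive, any small transfer from a member of $Q$ to a member of $C\setminus Q$ makes it negative. This proves (iii). ∎

## Appendix C: Rest of the proofs

Write $r=\Psi(k;\Lambda)$ and $s=\Psi(N-k;\Lambda)$, so that $kr+(N-k)s=\Lambda$. Let $b$ be the common blocking probability of the two pools.

**Proof of Theorem 7:** (i) Since $\max(r,s)\ge\Lambda/N$, we have $b\to1$, and therefore both $r$ and $s$ tend to infinity. By (7),

$$\frac1b-1=\frac1r+\frac{1-1/k}{r^2}+O(r^{-3}),\qquad\text{so}\qquad\frac b{1-b}=r-1+\frac1k+o(1).$$

The same holds with $s$ and $N-k$ in place of $r$ and $k$. Hence $s=r+\frac1k-\frac1{N-k}+o(1)$, and so $\Lambda=Nr+\frac Nk-2+o(1)$. This is the stated expansion. It shows that $\Psi$ is strictly increasing in $k$ for large $\Lambda$, which gives the remaining claims.

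(ii) The rates $x=kr$ and $y=(N-k)s$ are at most $\Lambda$, and $B(m,a)\sim a^m/m!$ as $a\to0$. Equating the blocking probabilities gives $y^{N-k}=O(\Lambda^k)$. Since $k>N-k$, we get $y=o(\Lambda)$ and $x\sim\Lambda$. Hence, for small $\Lambda$, $\Psi$ is strictly decreasing on $k>N/2$, and every $Q\subsetneq C$ with $N_Q>N/2$ violates (6). ∎

**Proof of Corollary 2:** The rate $x=k\Psi(k;\Lambda)$ is the unique zero in $(0,\Lambda)$ of

$$\frac1{B(k,x)}-\frac1{B(N-k,\Lambda-x)}.$$

By (7), this expression is analytic in $(x,\Lambda)$ and has a negative derivative in $x$. By the analytic implicit function theorem, $\Psi(k;\cdot)$ is real analytic on $(0,\infty)$, and so is $\Psi(j;\cdot)$. By Theorem 7, the difference $\Psi(k;\Lambda)-\Psi(j;\Lambda)$ is negative for small $\Lambda$ and positive for large $\Lambda$. It therefore has a zero, and all its zeros lie in a compact subinterval of $(0,\infty)$. By analyticity, they are finite in number. ∎
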